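# Determining which provisions can be ruled out: The price of an honest list under arbitrary collinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the provisions of trade agreements are highly collinear, a realistic goal is a short list that contains every provision that matters. We ask how short such a list can be. We work in a Gaussian model with known covariance, at most $s$ relevant provisions, additive or interacting effects, and no condition on the design. A list is honest if it contains all relevant provisions with a prescribed probability at every parameter value. The benchmark $m$ is the smallest expected length at the true parameter among all honest lists, including those tailored to that parameter. We show that a single honest list has expected length $O((1+m)^{1+\varepsilon})$ at every parameter if its data are $K$ times as precise as the benchmark's, where $\sqrt K\ge\sqrt{s(1+1/\varepsilon)}+57$. The implied constant does not depend on the design or on the number of provisions. When provisions may interact, the condition is necessary apart from the term 57. With additive effects, $K\ge s/\varepsilon$ is necessary, so the condition is sharp as $\varepsilon\to0$. This list comes from an existence argument. We also give an explicit rule, based on subset search, that attains the exponent $1+90s/K$ for $K\ge384s$.

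KEY WORDS: Adaptation, Confidence Sets, Multicollinearity, Preferential Trade Agreements, Variable Screening.

JEL CLASSIFICATION: C12, C52, C55, F14.

## 1 Introduction

Governments negotiating a trade agreement would like to know which of its clauses affect trade. The available evidence is poorly suited to the question, because agreements are drafted from common templates and many clauses almost always appear together. Breinlich, Corradi, Rocha, Ruta, Santos Silva, and Zylkin (2026) study 305 provisions in 282 agreements and conclude that individual effects cannot be separated. They therefore seek a set of provisions that is likely to include the relevant ones. Their four methods return 8, 42, 30 to 75, and 133 provisions.

These numbers raise a question that the existing theory does not answer. A short list may have dropped a relevant provision in favor of a close substitute, while a long one may retain provisions that the data could have excluded. Consistent selection by the lasso requires a condition on the design (Zhao and Yu, 2006), and this is the condition that the authors do not expect to hold. Their bootstrap lasso and iceberg lasso are supported by simulations. It is not known how long a list must be if it is to carry a guarantee.

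In this paper, we answer this question for arbitrary designs in a Gaussian model with at most $s$ relevant provisions. We call a list *honest* if it contains all of them with probability at least $1-\alpha$, whatever the truth. We compare it with an *oracle*, which must also be honest but is told the parameter value at which its length will be judged. The oracle's expected length $m$ is a lower bound for every honest method. We then ask how much more precise the researcher's data must be, by a factor $K$, for one list to come close to $m$ at all parameter values at once.

Our main finding is that, over all designs, the best guarantee is approximately
$$\text{length of the list}\;\approx\; m^{K/(K-s)}.$$
More exactly, reaching the exponent $1+\varepsilon$ requires $K\ge s(1+1/\varepsilon)$ when provisions may interact, and adding 57 to the square root of this quantity is always enough. With additive effects the required precision is asymptotic to $s/\varepsilon$ as $\varepsilon\to0$.

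Three consequences follow. First, the number of provisions $p$ does not enter. Neither a factor $\log p$ nor a measure of conditioning is part of the price. Second, no fixed gain in precision brings a list within a constant factor of the oracle on all designs. Third, the interactive model has a threshold near $K=s$. Below it, there are designs on which the oracle lists about $s$ provisions while every honest method lists a fixed fraction of all of them. Above $(\sqrt s+57)^2$, a bound polynomial in $m$ always holds.

We also give an explicit rule. It keeps a provision when forcing it into the model causes little loss of fit. The cutoff depends on an estimate of the number of plausible provisions, in place of $p$. The rule is honest at every precision and attains the trade-off above up to a constant factor in $K$ when $\varepsilon$ is small.

Our work relates to three literatures. The first is on screening. Fan and Lv (2008) retain the relevant regressors under conditions on marginal correlations, and Meinshausen and Bühlmann (2010) use resampling to control false inclusions. In genetics, Wang, Sarkar, Carbonetto, and Stephens (2020) report Bayesian credible sets for groups of correlated variants.

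The second constructs confidence sets of models (Ferrari and Yang, 2015; Zheng, Ferrari, and Yang, 2019). The upper model confidence bound of Li, Luo, Ferrari, Hu, and Qin (2019) is a list in our sense. Ning and Cheng (2020) obtain minimax results for sparse confidence sets in the normal means model. Closest in spirit to our explicit rule, Kim and Ramdas (2025) show that inference on the smallest of many means depends on the number of plausible competitors and not on the dimension. To our knowledge, no earlier result compares a list with the best honest list, at each parameter and on arbitrary designs, or determines the cost of doing so.

The third concerns adaptation. Our benchmark goes back to Pratt (1961). Low (1997) showed that honest intervals often cannot adapt, and Cai, Low, and Xia (2013) and Armstrong and Kolesár (2018) use benchmarks of this kind for intervals under convex restrictions. Our parameter spaces are not convex, and the oracle's length has no closed form.

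Section 2 sets out the model. Section 3 presents the two lists, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Appendices.

## 2 Setting

In the three-way gravity model of Breinlich et al. (2026), the provisions enter only through the agreement in force between two countries. The model therefore restricts the vector of agreement effects, which can be estimated by Poisson pseudo-maximum likelihood with one dummy for each agreement. Motivated by the normal approximation for such estimators (Weidner and Zylkin, 2021), we treat the $n$ estimates as Gaussian with covariance $\Sigma/K$, where $\Sigma$ is known and positive definite. After multiplying by $\Sigma^{-1/2}$, we observe
$$Y=\mu+K^{-1/2}Z,\qquad Z\sim\mathcal N(0,I_n). \tag{1}$$
We call $K$ the *precision*. The oracle always has $K=1$, so its standard errors are $\sqrt K$ times those of the researcher.

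A *model* is a nonempty set $\Theta$ of pairs $\theta=(S,\mu)$. Here $S\subseteq\{1,\dots,p\}$ is the set of relevant provisions, $|S|\le s$, and $\mu$ belongs to a linear space $V_S$ of dimension at most $d$. Different sets $S$ may produce the same $\mu$. We write $\Theta_j$ for the parameter values at which provision $j$ is relevant, and $P_{\theta,K}$ for the law in (1).

Two cases are of particular interest. Let $X$ be the $n\times p$ matrix of provision dummies, and let $\delta>0$ be the smallest effect regarded as material.

i. In the *additive model*, the agreement effects are $X\beta$, the set $S$ is the support of $\beta$, and $|\beta_j|\ge\delta$ for $j\in S$. Here $d=s$.

ii. In the *interactive model*, the effect of agreement $g$ is $f(X_{g,S})$, where $f:\{0,1\}^S\to\mathbb R$ and $f(0)=0$. Switching any one provision in $S$ changes $f$ by at least $\delta$ at some configuration. Here $d=2^s$.

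Fix $\alpha\in(0,1/2]$. A *list* $L\subseteq\{1,\dots,p\}$ is a possibly randomized function of $Y$. It is *honest at precision $K$* if
$$P_{\theta,K}(S\subseteq L)\ge1-\alpha\quad\text{for all }\theta=(S,\mu)\in\Theta .$$
The oracle length is
$$m(\theta)=\inf\{E_{\theta,1}|L|:\ L\text{ is honest at precision }1\}.$$
The infimum is taken separately for each $\theta$, and the lists that approach it are generally different.

## 3 Determining Which Provisions Can Be Ruled Out

### 3.1 A list that competes with the oracle

**Theorem 1.** *Let $\varepsilon>0$ and $K_0=s(1+1/\varepsilon)$. There is a constant $C$, depending only on $(s,d,\alpha,\varepsilon)$, with the following property. For every model and every $K\ge(\sqrt{K_0}+57)^2$, some list $L$ is honest at precision $K$ and satisfies*
$$E_{\theta,K}|L|\le C\,(1+m(\theta))^{1+\varepsilon}\quad\text{for all }\theta\in\Theta .$$

The proof is in Appendix A, and its idea is as follows. Take any prior on parameter values whose oracle length is at most $m$. Draw the truth from the prior, generate data, and guess the parameter by drawing from the posterior. Given the guess, the truth is still uncertain. Let $H$ be the entropy of its set of relevant provisions. Let $k$ be the divergence, at the oracle's precision, between the resulting mixture and the guess.

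Two approximate inequalities link these quantities. Data of precision $K$ can leave a displacement of this size unresolved only if there are many candidates, which gives $H\gtrsim Kk$. The oracle list for the guess is honest, and it has about $me^k$ entries under the mixture. Each of the $s$ relevant provisions can be described by its place in that list, which gives $H\lesssim s(\log m+k)$. Together these imply
$$k\lesssim\frac{s}{K-s}\log m .$$
Using the guess in place of the truth thus lengthens the oracle list by a factor of about $e^k\lesssim m^{s/(K-s)}$. A minimax argument then removes the prior.

### 3.2 An explicit rule

Define the loss of fit from forcing provision $j$ into the model by
$$D_j=K\inf_{(S,\mu)\in\Theta_j}|Y-\mu|^2-K\inf_{(S,\mu)\in\Theta}|Y-\mu|^2 ,$$
with $D_j=\infty$ if $\Theta_j$ is empty. Set
$$\widehat W=1+\sum_{j=1}^p e^{-D_j/(96s)},\qquad \widehat B=2(d+1)+3s\log\widehat W+3\log(1/\alpha),$$
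and report
$$\widehat L=\{j:D_j\le3\widehat B\}. \tag{2}$$
A union bound over all subsets would put $p+1$ in place of $\widehat W$. In (2), a provision that fits badly adds almost nothing to the cutoff.

Let $\Delta_j(\theta)$ be the distance from $\mu$ to the set of means in $\Theta_j$, and define
$$N(\theta)=\sum_{j=1}^p e^{-\Delta_j(\theta)^2}.$$
This is a weighted count of the provisions that appear in some nearly equivalent explanation of the data. In the language of Breinlich et al. (2026), it measures the size of the iceberg.

**Theorem 2.** *In every model, $m(\theta)\ge N(\theta)/4$. The list (2) is honest at every precision. If $K\ge384s$, then for all $\theta$,*
$$E_{\theta,K}|\widehat L|\le C_*\,N(\theta)\,(1+N(\theta))^{90s/K},\qquad C_*=\exp\Big\{\frac{60(d+1)+90\log(1/\alpha)}{K}\Big\}.$$
*The claims about $\widehat L$ also hold if $Z$ is any random vector with $Ee^{\langle v,Z\rangle}\le e^{|v|^2/2}$ for all $v$.*

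The proof is in Appendix B. In the additive model, $C_*\le1.4\,\alpha^{-1/4}$.

For an illustration, consider a linear analogue of the simulation design of Breinlich et al. (2026), with $s=1$. The standardized columns have unit length. The relevant one has coefficient $\beta$, has inner product $\rho$ with $\kappa-1$ others, and is orthogonal to the rest. Then
$$N(\theta)\le1+(\kappa-1)e^{-\beta^2(1-\rho^2)}+(p-\kappa)e^{-\beta^2}.$$
Once the last term is small, the bound in Theorem 2 depends only on the collinear block, and it falls as the data begin to separate the block's members.

### 3.3 Discussion and caveats

Four limitations should be kept in mind. First, the researcher must specify the model, including $s$ and $\delta$, and the covariance is taken as known. We do not analyze the error in the normal approximation to the gravity estimates. Second, Theorem 1 is an existence result. Rule (2) requires $p+1$ constrained subset searches, and we do not claim that either list can be computed in polynomial time. Third, the constants are large and have not been optimized. The results describe the limits of inference, and they do not reassess any empirical finding. Finally, a relevant provision has a causal interpretation only if the underlying gravity model does.

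## 4 How Much Precision Is Needed

We now show that the precision in Theorem 1 cannot be reduced by much. The examples use dummy regressors and $\Sigma=I_n$.

**Theorem 3.** *Fix $s\ge1$, $\alpha\in(0,1/2]$, $\varepsilon>0$ and $K>0$.*

*(a) If $K<s(1+1/\varepsilon)$, there is a sequence of interactive models along which any lists that are honest at precision $K$ satisfy*
$$\sup_\theta\frac{E_{\theta,K}|L|}{(1+m(\theta))^{1+\varepsilon}}\to\infty. \tag{3}$$
*If $K<s$, the sequence can be chosen with $p\to\infty$ so that, for any such lists, some $\theta$ has $m(\theta)\le s+o(1)$ and $E_{\theta,K}|L|\ge(1-\alpha-o(1))p/2$.*

*(b) If $K<s/\varepsilon$, then (3) holds along a sequence of additive models.*

The proof is in Appendix C. In both constructions, many provisions provide the same alternative explanation of the data. The oracle knows in which direction the truth departs from that explanation, and it excludes them all with one test. The researcher must search over too many directions and has to keep them.

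For either class of models, let $K^*(s,\varepsilon)$ be the infimum of the precisions at which the conclusion of Theorem 1 holds with a constant that is uniform over $n$, $p$, $X$, $\Sigma$ and $\delta$. Theorems 1 and 3 give the following.

**Corollary 1.** *In the interactive model,*
$$0\le\sqrt{K^*(s,\varepsilon)}-\sqrt{s(1+1/\varepsilon)}\le57 .$$
*In the additive model,*
$$s/\varepsilon\le K^*(s,\varepsilon)\le\big(\sqrt{s(1+1/\varepsilon)}+57\big)^2,$$
*and hence $K^*(s,\varepsilon)\sim s/\varepsilon$ as $\varepsilon\to0$, uniformly in $s$.*

## 5 Conclusions

We have studied how many provisions must be retained in order to keep all the relevant ones with a stated probability. In a Gaussian model, one honest list can compete with the oracle on every design and at every parameter value. The price depends on the bound $s$ on the number of relevant provisions, and not on the number recorded or on their correlations. For interacting provisions we have determined the square root of this price up to an absolute constant. For additive effects we have determined its leading term as $\varepsilon\to0$. The exact additive price at fixed $\varepsilon$, and an explicit rule with the sharp constant, remain open.

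## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

For a random vector $\xi$, let $\|\xi\|=(E|\xi|^2)^{1/2}$. We write $\mathrm H$ for entropy and $\mathrm I$ for mutual information, and put
$$\mathcal D(\xi\mid V)=E\,\mathrm{KL}\big(\mathrm{law}(\xi\mid V)\,\|\,\mathcal N(0,I)\big).$$
Then $\mathcal D(\xi\mid V,V')=\mathcal D(\xi\mid V)+\mathrm I(\xi;V'\mid V)$. In this appendix, $Z$ is a standard normal vector independent of everything else. We use four standard facts.

**(F1)** $E_Pf\le\mathrm{KL}(P\|Q)+\log E_Qe^f$. Taking $f$ linear gives $\|E[\xi\mid V]\|^2\le2\mathcal D(\xi\mid V)$.

**(F2)** If $\xi$ takes values in $\mathbb R^r$, then $\|\xi\|\le\sqrt r+\sqrt{2\mathcal D(\xi)}$. This follows from the transportation inequality of Talagrand (1996).

**(F3)** If $U=x+\sqrt vZ$ and $x$ takes finitely many values, then
$$\mathrm I(x;U)\le\frac{\|x\|^2}{2v},\qquad \mathrm{KL}\big(\mathrm{law}(U)\,\|\,\mathcal N(0,vI)\big)\le\frac{\|E[x\mid U]\|^2}{2v}.$$
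The second bound is the logarithmic Sobolev inequality (Gross, 1975), since the log density ratio has gradient $E[x\mid U]/v$.

**(F4)** For $f\ge0$, let $T_\rho f(z)=Ef(\rho z+\sqrt{1-\rho^2}Z)$. Take norms under $\mathcal N(0,I)$, with $\|f\|_0=\exp E\log f$. If $1<r\le r'$ and $\rho^2\le(r-1)/(r'-1)$, then $\|T_\rho f\|_{r'}\le\|f\|_r$ (Nelson, 1973). If $r'\le r<1$ and $\rho^2\le(1-r)/(1-r')$, then $\|T_\rho f\|_{r'}\ge\|f\|_r$ (Borell, 1982).

Part (a) of the next lemma is the smoothing device of Liu, van Handel, and Verdú (2020).

**Lemma 1.** *Let $\varphi:\mathbb R^n\to[0,1]$ be measurable, $w=E\varphi(\mu+Z)$, and $\varphi_v(y)=E\varphi(y+\sqrt vZ)$.*

*(a) For $0<\tau<1$, $E[-\log\varphi_\tau(\mu+\sqrt{1-\tau}Z)]\le\tau^{-1}\log(1/w)$.*

*(b) Let $t\ge4$, $b\ge12$ and $G=\varphi_{1-1/t}(\mu+t^{-1/2}Z)$. If $w\ge1/2$, then $P(G<e^{-b/4})\le e^{-tb/32}$. If $w\le e^{-b}$, then $P(G\ge e^{-b/4})\le e^{-tb/32}$.*

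*Proof.* Apply (F4) to $f=\varphi(\mu+\cdot)$, noting that $\|f\|_r\ge w^{1/r}$ for $0<r<1$. For (a), take $\rho^2=1-\tau$, $r=\tau$ and $r'=0$.

For (b), take $\rho^2=1/t$. If $w\ge1/2$, the choices $r=1/2$ and $r'=1-t/2$ give $EG^{r'}\le4^{-r'}$. Markov's inequality yields
$$P(G<e^{-b/4})\le(4e^{-b/4})^{t/2-1}\le(e^{-b/8})^{t/4}.$$
If $w\le e^{-b}$, the choices $r=2$ and $r'=t+1$ give $EG^{t+1}\le e^{-(t+1)b/2}$. Hence $P(G\ge e^{-b/4})\le e^{-(t+1)b/4}$. ∎

Noise can always be added to the data, so we may assume that $K=(\sqrt{K_0}+57)^2$. Define
$$\tau=\frac8{\sqrt K},\quad t_1=(1-\tau)K,\quad t_2=\tau K,\quad T=(1-\tau)^2K,$$
$$\varepsilon'=\frac{s}{s/\varepsilon+\sqrt K},\qquad C_0=\frac{\varepsilon+12}{\tau}+\frac d8 .$$
Then $\tau<1/7$, $\varepsilon'<\varepsilon$, $t_2\ge4$ and $T\ge4/\tau^2$. Since $K-57\sqrt K\ge K_0$, we also have
$$\frac{T}{(1+\tau)^5}\ge(1-7\tau)K=K-56\sqrt K\ge s+\frac s\varepsilon+\sqrt K. \tag{4}$$

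For each $\theta$, fix a list $L_\theta$ that is honest at precision 1 and has $E_{\theta,1}|L_\theta|\le m(\theta)+1$. Let $\varphi^{i,\theta}(y)$ be the probability that $L_\theta$ includes provision $i$ when the data are $y$. Put
$$q_i(\theta)=P_{\theta,1}(i\in L_\theta),\qquad M(\theta)=1+\sum_iq_i(\theta)\le m(\theta)+2 .$$
All priors below have finite support, so no measurability in $\theta$ is needed.

### A.2 Two draws from a posterior

Fix a provision $j$ and numbers $A\ge1$ and $a$ such that $\ell:=a-\varepsilon'A-C_0>0$. Define
$$\mathcal G=\{\theta:\ M(\theta)\le e^A,\ q_j(\theta)\le e^{-a}\},\qquad b=12+32\ell/t_2 .$$

**Lemma 2.** *Let $\pi$ be a finitely supported prior on $\mathcal G$. Draw $\theta'=(S',\mu')$ from $\pi$, draw $Y_1$ from $P_{\theta',t_1}$, and draw $\theta=(S,\mu)$ from the posterior given $Y_1$. Then the event*
$$F=\{P_{\theta',1}(j\in L_\theta)>e^{-b}\},$$
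*which depends only on $(\theta,\theta')$, has probability at most $e^{-\ell}$.*

*Proof.* Suppose that $P(F)>e^{-\ell}$. Put $\xi=\sqrt{t_1}(Y_1-\mu)$ and $\xi'=\sqrt{t_1}(Y_1-\mu')$. The parameters $\theta$ and $\theta'$ are independent and identically distributed given $Y_1$. Thus $\xi$ is standard normal and independent of $\theta$, and the same holds for $\xi'$ and $\theta'$.

From now on, all probabilities are conditional on $F$. The conditional law has density at most $e^\ell$ with respect to the original one, so the chain rule gives
$$\mathcal D(\xi\mid\theta)\le\ell,\qquad\mathcal D(\xi'\mid\theta')\le\ell. \tag{5}$$
Let $U=\mu'-\mu+\sqrt{1-\tau}Z$ and
$$k_1=E\,\mathrm{KL}\big(\mathrm{law}(U\mid\theta)\,\|\,\mathcal N(0,(1-\tau)I)\big).$$
Define $k_2$ in the same way with $\theta$ and $\theta'$ exchanged. Set
$$k=\max(k_1,k_2),\qquad H=\max\{\mathrm H(S'\mid\theta),\mathrm H(S\mid\theta')\},$$
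$$h=\max\{\|E[\xi\mid\theta,\theta']\|,\ \|E[\xi'\mid\theta,\theta']\|\}.$$
These quantities are finite. Steps 1 to 3 use only (5) and the fact that $F$ depends on $(\theta,\theta')$ alone. Each step therefore also holds with the two parameters exchanged.

*Step 1: $h$ is controlled by $H$.* Fix $(\theta,S')$ and write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the projection on $V_{S'}$. Given $(\theta,S',Y_1)$, the law of $\theta'$ on parameters with support $S'$ is proportional to
$$\pi(\theta')\exp\{t_1\langle Y_1,\mu'\rangle-t_1|\mu'|^2/2\}\,1_F(\theta,\theta').$$
This depends on $Y_1$ only through $\xi_1$. Hence $\theta'$ and $\xi_2$ are independent given $\xi_1$. Under the law given $(\theta,S')$, Jensen's inequality gives
$$\|E[\xi\mid\theta']\|^2\le\|\xi_1\|^2+\|E[\xi_2\mid\xi_1]\|^2 .$$
Under the same law, $\mathcal D(\xi)=\mathcal D(\xi_1)+\mathcal D(\xi_2\mid\xi_1)$, each term being taken on its own subspace. By (F2) and (F1), the right side above is at most
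$$\big(\sqrt d+\sqrt{2\mathcal D(\xi_1)}\big)^2+2\mathcal D(\xi_2\mid\xi_1)\le\big(\sqrt d+\sqrt{2\mathcal D(\xi)}\big)^2 .$$
Now average over $(\theta,S')$, and use $\mathcal D(\xi\mid\theta,S')\le\ell+\mathrm H(S'\mid\theta)$. Together with the exchanged statement, this gives $h\le\sqrt d+\sqrt{2(H+\ell)}$. Therefore
$$h^2/2\le(1+\tau)(H+\ell)+d/\tau. \tag{6}$$

*Step 2: $k$ is controlled by $h$.* We have $\sqrt{t_1}(\mu'-\mu)=\xi-\xi'$. Conditioning this identity on $(\theta,\theta')$ gives $\sqrt{t_1}\|\mu'-\mu\|\le2h$. By (F3),
$$\mathrm I(\theta';U\mid\theta)\le2h^2/T\le\tau^2h^2/2. \tag{7}$$
Given $(\theta,\theta')$, the vector $U$ is independent of $Y_1$. It follows that $\|E[\xi'\mid\theta,U]\|\le h$ and that $\mathrm I(\xi;U\mid\theta)\le\mathrm I(\theta';U\mid\theta)$. By (F1), (5) and (7),
$$\|E[\xi\mid\theta,U]\|^2\le2\mathcal D(\xi\mid\theta,U)\le2\ell+\tau^2h^2 .$$
The second part of (F3) now yields
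$$\sqrt{2Tk_1}\le\sqrt{t_1}\,\|E[\mu'-\mu\mid\theta,U]\|\le(1+\tau)h+\sqrt{2\ell}.$$
The same bound holds for $k_2$, so
$$Tk\le(1+\tau)^3h^2/2+2\ell/\tau. \tag{8}$$

*Step 3: $H$ is controlled by $k$.* List the elements of $S'$ in increasing order as $J_1,\dots,J_s$, padding with zeros if necessary. Let $g_0=1$, and let $g_i=\varphi^{i,\theta}_\tau(\mu+U)$ for $1\le i\le p$.

The list $L_\theta$ is honest, so under $P_{\theta',1}$ it includes each element of $S'$ with probability at least $1/2$. Since $\mu+U=\mu'+\sqrt{1-\tau}Z$, Lemma 1(a) applied given $(\theta,\theta')$ shows that $E[-\log g_{J_r}]\le1/\tau$ for each $r$.

If $U$ had law $\mathcal N(0,(1-\tau)I)$ given $\theta$, the mean of $\sum_{i=0}^pg_i$ would be $M(\theta)\le e^A$. Thus (F1) gives $E\log\sum_{i=0}^pg_i\le A+k$.

The normalized $g_i$ form a probability vector determined by $(\theta,U)$. Entropy is at most cross-entropy, so $\mathrm H(J_r\mid\theta,U)\le A+1/\tau+k$. Sum over $r$ and add $\mathrm I(S';U\mid\theta)$, which is bounded by (7). With the exchanged statement, we obtain
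$$H\le\Gamma+\tau^2h^2/2,\qquad\Gamma:=s(A+1/\tau+k). \tag{9}$$

*Step 4: combining the bounds.* Insert (9) in (6). Since $1-(1+\tau)\tau^2\ge1/(1+\tau)$, we get
$$h^2/2\le(1+\tau)^2(\Gamma+\ell+d/\tau).$$
Inserting this in (8) gives
$$\frac{T}{(1+\tau)^5}\,k\le s(A+1/\tau+k)+\frac{3\ell+d}{\tau}.$$
By (4) and $\tau\sqrt K=8$,
$$k\le\varepsilon'(A+1/\tau)+(3\ell+d)/8. \tag{10}$$

*Step 5: the contradiction.* On $F$, Lemma 1(a) gives $E[-\log g_j]\le b/\tau$. On the other hand, (F1) and $q_j(\theta)\le e^{-a}$ give $E\log g_j\le k-a$. Since $\tau t_2=64$,
$$a\le k+b/\tau=k+12/\tau+\ell/2 .$$
By (10), the right side is at most $\varepsilon'A+C_0+7\ell/8=a-\ell/8$, which is impossible. ∎

### A.3 From priors to an honest list

The passage from priors to tests follows the classical argument of Le Cam (1973).

**Lemma 3.** *There is a randomized test at precision $K$ that rejects with probability at most $e^{-\ell}$ under every parameter in $\Theta_j$, and accepts with probability at most $2e^{-\ell}$ under every parameter in $\mathcal G$.*

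*Proof.* If $\mathcal G$ is empty, always accept. Otherwise fix a finitely supported prior $\pi$ on $\mathcal G$. We split the data by adding and subtracting noise, as in Rasines and Young (2023). With $c^2=1/t_1-1/K$, the vectors $Y_1=Y+cZ$ and $Y_2=Y-Z/(Kc)$ are independent observations of the mean, with precisions $t_1$ and $t_2$.

Draw $\theta$ from the $\pi$-posterior given $Y_1$, and reject if
$$\varphi^{j,\theta}_{1-1/t_2}(Y_2)<e^{-b/4}.$$
Note that $t_2b/32\ge\ell$. If the truth lies in $\Theta_j$, then $L_\theta$ includes $j$ with probability at least $1/2$ at precision 1, whichever $\theta$ was drawn. By Lemma 1(b), the rejection probability is at most $e^{-\ell}$. If the truth is drawn from $\pi$, Lemmas 1(b) and 2 bound the acceptance probability by $P(F)+e^{-\ell}\le2e^{-\ell}$.

The acceptance functions $\mathbb R^n\to[0,1]$ that satisfy the requirement on $\Theta_j$ form a convex, weak-* compact subset of $L^\infty(\mathbb R^n)$. Acceptance probabilities are linear and weak-* continuous on this set. By the minimax theorem (Sion, 1958), for each finite subset of $\mathcal G$ one such function has acceptance probability at most $2e^{-\ell}$ throughout that subset. Compactness extends this to all of $\mathcal G$. ∎

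To finish, choose $C_1>C_0$ so large that
$$\sum_{A\ge1}\ \sum_{a\ge\varepsilon A+C_1}e^{-(a-\varepsilon'A-C_0)}\le\frac\alpha s ,$$
where the sums run over integers. This is possible because $\varepsilon'<\varepsilon$. For each $j$, run the test of Lemma 3 for every pair $(A,a)$ in this range, and put $j$ in $L$ if no test rejects. Each relevant provision is dropped with probability at most $\alpha/s$, so $L$ is honest.

Now fix $\theta$ and $j$. Let $A$ be the smallest integer exceeding $\log M(\theta)$, and suppose first that $q_j(\theta)>0$. Put $a=\lfloor-\log q_j(\theta)\rfloor$. If $a\ge\varepsilon A+C_1$, the test indexed by $(A,a)$ gives
$$P_{\theta,K}(j\in L)\le2e^{-(a-\varepsilon'A-C_0)}\le2e^{C_1+1}e^{\varepsilon A}q_j(\theta).$$
If $a<\varepsilon A+C_1$, the right side exceeds one, so the bound still holds. If $q_j(\theta)=0$, letting $a\to\infty$ shows that $P_{\theta,K}(j\in L)=0$.

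Summing over $j$ and using $e^A\le eM(\theta)$ gives
$$E_{\theta,K}|L|\le2e^{C_1+1+\varepsilon}(m(\theta)+2)^{1+\varepsilon}.$$
The constant $C_1$ depends only on $(s,d,\alpha,\varepsilon)$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Fix $\theta=(S,\mu)$, and let $\Phi$ be the standard normal distribution function.

*The oracle.* An honest list includes $j$ with probability at least $1/2$ under every parameter in $\Theta_j$. By the Neyman–Pearson lemma, it includes $j$ with probability at least $\Phi(-\Delta_j)$ under $P_{\theta,1}$. The overlap of two laws is at least half their squared Hellinger affinity. For unit normals at distance $2\Delta_j$, this reads $2\Phi(-\Delta_j)\ge e^{-\Delta_j^2}/2$. Summing over $j$ gives $m(\theta)\ge N(\theta)/4$.

*A uniform bound on the noise.* We use a weighted union bound in the manner of Barron, Birgé, and Massart (1999). Put $r_j=\sqrt K\Delta_j$, and for $x>0$ define
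$$W=1+\sum_je^{-r_j^2/(48s)},\qquad B_x=2(d+1)+3s\log W+3x .$$
For a support $S'$ that occurs in $\Theta$, let $r_{S'}=\max_{j\in S'}r_j$, with $r_\emptyset=0$. Then
$$\sum_{S'}e^{-r_{S'}^2/48}\le\sum_{S'}\prod_{j\in S'}e^{-r_j^2/(48s)}\le W^s .$$
The squared norm of the projection of $Z$ on $V_{S'}+\mathrm{span}(\mu)$ exceeds $2(d+1)+3y$ with probability at most $e^{-y}$. This holds under the sub-Gaussian condition in the theorem (Hsu, Kakade, and Zhang, 2012). Take $y=r_{S'}^2/48+s\log W+x$. With probability at least $1-e^{-x}$, all these squared norms are at most $B_x+r_{S'}^2/16$.

On this event, consider any $(S',\mu')\in\Theta$ and put $r=\sqrt K|\mu'-\mu|$. Then $r\ge r_{S'}$, so $R=K|Y-\mu'|^2-K|Y-\mu|^2$ satisfies
$$|R-r^2|\le2r\sqrt{B_x}+r^2/2 .$$
Hence $R\ge-2B_x$ and $r^2/4-4B_x\le R\le2r^2+2B_x$. It follows that
$$D_j\le2B_x\ \ (j\in S),\qquad r_j^2/4-4B_x\le D_j\le2r_j^2+4B_x\ \ (\text{all }j). \tag{11}$$

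*Coverage.* Take $x=\log(1/\alpha)$. The upper bound in (11) gives $\widehat W\ge e^{-B_x/(24s)}W$, and so $\widehat B\ge7B_x/8$. Thus $D_j\le2B_x\le3\widehat B$ for all $j\in S$, with probability at least $1-\alpha$.

*Length.* Let $K\ge384s$ and $x\ge\log(1/\alpha)$. Put
$$B'_x=2(d+1)+3s\log(1+N(\theta))+3x .$$
Since $r_j^2/(384s)\ge\Delta_j^2$, we have $B_x\le B'_x$. The lower bound in (11) gives $\widehat W\le e^{B_x/(24s)}(1+N(\theta))$, and so $\widehat B\le9B'_x/8$. On the event above, $j\in\widehat L$ therefore implies
$$r_j^2\le12\widehat B+16B_x<30B'_x .$$
Choose $x$ so that $30B'_x=r_j^2$ when this gives $x\ge\log(1/\alpha)$. In every case,
$$P_{\theta,K}(j\in\widehat L)\le\min\Big\{1,\ \exp\Big(-\frac{r_j^2}{90}+\frac{2(d+1)}3+s\log(1+N(\theta))+\log\frac1\alpha\Big)\Big\}.$$
Since $\min(1,u)\le u^{90/K}$, this is at most $C_*e^{-\Delta_j^2}(1+N(\theta))^{90s/K}$. Summing over $j$ completes the proof. ∎

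## Appendix C: Proof of Theorem 3

Write $z=\Phi^{-1}(1-\alpha)$. We use the following standard fact from signal detection (see Ingster and Suslina, 2003).

**Lemma 4.** *Fix $\gamma\in(0,1)$. Let $e_1,\dots,e_J$ be orthonormal and $\lambda^2=2(1-\gamma)\log J$. As $J\to\infty$, the total variation distance between $\mathcal N(0,I)$ and $J^{-1}\sum_i\mathcal N(\lambda e_i,I)$ tends to zero.*

*Proof.* The likelihood ratio $\Lambda$ is the average of $J$ independent variables $\Lambda_i=\exp(\lambda\langle e_i,Z\rangle-\lambda^2/2)$. Each has mean one, and $E|\Lambda_i-1|^{1+\gamma}\le2J^{\gamma(1-\gamma^2)}$. The inequality of von Bahr and Esseen (1965) gives $E|\Lambda-1|^{1+\gamma}\le4J^{-\gamma^3}$. ∎

### C.1 Interacting provisions

Choose $\gamma\in(0,1)$ so that $\eta=(1-\gamma)s/K$ satisfies $(1+\varepsilon)(1-\eta)<1$. If $K<s$, also require $\eta>1$. Let $q\to\infty$, and take $n=2^q$ agreements and $p=2q$ provisions. The first $q$ provisions run through all possible combinations. The other $q$, which we call *common*, appear in every agreement.

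For each of the $J=\binom qs$ subsets $S$ of the first $q$ provisions with $|S|=s$, let $\chi_S$ be the vector with entries $\prod_{j\in S}(1-2X_{gj})$. These vectors are orthogonal and have length $\sqrt n$. Let $\theta_S$ be the parameter at which an agreement has effect $2\delta$ if it contains an odd number of the provisions in $S$, and zero otherwise. Its mean is $\delta\mathbf 1-\delta\chi_S$. Choose $\delta$ so that $r=\delta\sqrt n$ satisfies $Kr^2=2(1-\gamma)\log J$. Then $r^2/2=(\eta+o(1))\log q$.

*The oracle.* For $\theta_S$, report $S$ if $-\langle Y,\chi_S\rangle/\sqrt n>z$, and report all provisions otherwise. Any other set of at most $s$ provisions omits a member of $S$, so any mean based on it is orthogonal to $\chi_S$. Under such a mean the statistic is standard normal. The list is therefore honest, and
$$m(\theta_S)\le s+2q\,\Phi(z-r)=s+q^{1-\eta+o(1)} .$$

*Any honest list.* The mean $\delta\mathbf 1$ is produced by any one common provision with effect $\delta$. At this mean, a list that is honest at precision $K$ must include each common provision with probability at least $1-\alpha$. By Lemma 4, the law of the data at this mean is within $o(1)$ in total variation of the uniform mixture of the $P_{\theta_S,K}$. Hence some $S$ has
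$$E_{\theta_S,K}|L|\ge(1-\alpha-o(1))\,q .$$
Both claims in (a) follow from the choice of $\eta$.

### C.2 Additive effects

Choose $\gamma\in(0,1)$ so that $\eta=(1-\gamma)s/K>\varepsilon$. Let $q\to\infty$, put $Q=\lceil q^{1+\eta}\rceil$, and choose $\delta$ so that $K\delta^2=2(1-\gamma)\log q$.

Arrange $s^2$ groups of $n_1$ agreements each in an $s\times s$ grid. Take $n_1$ so large that
$$\Phi(-\delta\sqrt{n_1}/2)\le\min\{\alpha,\ 1/(s^3Q)\}.$$
Add $sq$ single agreements, indexed by $(a,i)$ with $a\le s$ and $i\le q$. There are two kinds of provisions.

i. For each $(a,i)$, a *row provision* appears in every agreement in row $a$ of the grid and in the single agreement $(a,i)$.

ii. For each column of the grid, $Q$ identical *column provisions* appear in exactly the agreements of that column.

For $\mathbf i=(i_1,\dots,i_s)\in\{1,\dots,q\}^s$, let $\theta_{\mathbf i}$ give effect $\delta$ to the $s$ row provisions $(a,i_a)$.

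*The oracle.* For $\theta_{\mathbf i}$, always report all the row provisions. Drop the column provisions if two conditions hold: every group average of $Y$ exceeds $\delta/2$, and $s^{-1/2}\sum_aY_{(a,i_a)}>z$. Otherwise report them all.

To check honesty, suppose that some column provision is relevant. If no row provision is relevant, the single agreements have mean zero, and the second condition holds with probability $\alpha$. If some row provision is also relevant, at most $s-1$ provisions of each kind are relevant. Some row and some column of the grid are then unused, and the group where they meet has mean zero. The first condition then holds with probability at most $\alpha$.

Under $\theta_{\mathbf i}$, every group has mean $\delta$. Since $s\delta^2/2=\eta\log q$,
$$m(\theta_{\mathbf i})\le sq+sQ\big\{\Phi(z-\delta\sqrt s)+s^2\Phi(-\delta\sqrt{n_1}/2)\big\}\le q^{1+o(1)} .$$

*Any honest list.* Let $\mu_0$ equal $\delta$ on the grid and zero on the single agreements. This mean is produced by choosing any one provision for each column and giving it effect $\delta$. At $\mu_0$, an honest list must therefore include each of the $sQ$ column provisions with probability at least $1-\alpha$.

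The uniform mixture of the $P_{\theta_{\mathbf i},K}$ differs from the law at $\mu_0$ in $s$ independent blocks of single agreements. Lemma 4 applies to each block with $J=q$, so the two laws are within $o(1)$ in total variation. Hence some $\mathbf i$ has
$$E_{\theta_{\mathbf i},K}|L|\ge(1-\alpha-o(1))\,s\,q^{1+\eta}.$$
Since $\eta>\varepsilon$, this proves (3) and completes the proof of Theorem 3. ∎
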